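# Nonlinear Wavelet Transforms Need Not Factor into Lifting Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Every one-dimensional linear wavelet transform with finite filters is a cascade of lifting steps. Nonlinear wavelets and convolutional coupling networks are built from the same steps, but whether these steps generate all nonlinear perfect-reconstruction filter banks has remained open. We show that they do not. We give a real-analytic two-channel bank, with two taps in each direction, that is not a finite cascade of lifting steps, delays and memoryless maps. This holds when the prediction and update operators are arbitrary Borel functions, and it persists after any number of channels is added. No additional family of building blocks with bounded windows restores completeness. The proof adapts an idea from temporal causal representation learning: two descriptions of a signal that are causally recoverable from each other have the same past. Finally, we show that every bank factors once consecutive samples are regrouped, and that the worst-case group size is linear in the window length.

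## 1 Introduction

Invertible transforms with finite windows are basic tools in compression, denoising and generative modeling. The standard way to build them is lifting (Sweldens, 1996). One channel is modified using the others, which stay fixed, so the step can be undone.

In the linear case this loses nothing. Daubechies & Sweldens (1998) proved that every two-band perfect-reconstruction bank with finite filters factors into lifting steps, up to scaling and delays. A lifting step remains invertible when its filter is nonlinear, so lifting also became the main source of nonlinear wavelets (Hampson & Pesquet, 1998; Heijmans & Goutsias, 2000). It reappears as the coupling layer of normalizing flows (Dinh et al., 2017).

However, the linear proof is the Euclidean algorithm for Laurent polynomials, and the nonlinear theory of Heijmans & Goutsias (2000) left open how far the factorization theorem extends. Additive steps preserve volume, so the question has content only if nonlinear rescalings and non-additive steps are also allowed. A counterexample must then exclude cascades of every length, with every window size and with arbitrary functions inside the steps.

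We obtain one from an idea of Chen et al. (2024). They study observations that are a causal finite-window function of latent variables, which are in turn recoverable from a finite temporal context. Two such latent descriptions are in bijection once the past is fixed. They compare the two through mixed derivatives, varying a lagged sample on which that bijection does not depend.

Every lifting step has this causal structure after its channels are realigned in time. It therefore preserves the last time on which a given quantity depends. We combine this fact with a derivative-free form of the mixed-derivative argument. The result is a two-valued invariant that no lifting step can change, but that an explicit bank does change.

**Key insights and contributions:**

- We prove that lifting is incomplete for nonlinear banks with any number $m\ge2$ of channels. To our knowledge, this is the first obstruction that survives general nonlinear steps and extra channels.
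- For an explicit analytic family, we characterize factorability by the vanishing of a cross derivative. The same family shows that building blocks with bounded windows cannot complete the lifting scheme.
- We show that the worst-case amount of regrouping needed to factor a bank of radius $r$ lies between $r+1$ and $6r$.

## 2 Problem Setup

### 2.1 Nonlinear Perfect-Reconstruction Filter Banks

A signal is a sequence $x\in(\mathbb R^m)^{\mathbb Z}$. For a two-band wavelet transform, $m=2$ and the channels hold the even and odd samples. A *site* is a pair $(t,i)$ of a time and a channel. For a set $A$ of sites, $x_A$ is the restriction of $x$ to $A$, and $A+n$ is the translate of $A$ in time. The shift is $(\sigma x)_t=x_{t+1}$.

A Borel function or set is *local* if it depends on finitely many sites. We give the coordinates of $x$ independent standard Gaussian laws. A local set then has probability zero exactly when its finite-dimensional base is Lebesgue null. A map of signals is *nonsingular* if preimages of null local sets are null.

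**Definition 1 (Filter Bank).** A *bank of radius at most $r$* is a map $y=\Phi x$ given, together with its almost-everywhere inverse, by Borel rules

$$y_t=\phi(x_{t-r},\dots,x_{t+r}),\qquad x_t=\psi(y_{t-r},\dots,y_{t+r}),$$

where both maps are nonsingular.

Banks that agree almost everywhere are identified, and they form a group under composition. We write $\Phi\oplus\Theta$ for two banks acting on disjoint sets of channels.

If the rules are smooth and exactly inverse, nonsingularity is automatic. The inverse shows that each finite block of outputs is a submersion of the inputs.

### 2.2 Factorization into Lifting Steps

**Definition 2 (Lifting Step).** A *lifting step* fixes the channels outside a set $J$ and sets

$$z'_{t,J}=\lambda\big(z_{t,J};\,z_{t-r,J^c},\dots,z_{t+r,J^c}\big).$$

Here $\lambda$ is Borel, and each $\lambda(\cdot\,;c)$ is a bijection that preserves Lebesgue null sets in both directions.

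By Fubini's theorem, a lifting step is a bank. The definition includes $z_{t,J}\mapsto z_{t,J}+P(c)$ for **every** Borel $P$, and so covers median, morphological, rounded and neural predictors. We allow a still larger class of factors.

**Definition 3 (Triangular and Factorable Banks).** A *clock* of direction $\varepsilon\in\{1,-1\}$ is a function $\kappa(t,i)=\varepsilon t+\theta_i$ on sites, with $\theta\in\mathbb Z^m$. A bank $z'=\Psi z$ is *triangular* if there are clocks $\kappa,\kappa'$ of the same direction such that:

- each $z'_s$ is a function of finitely many $z_u$ with $\kappa(u)\le\kappa'(s)$;
- each $z_u$ is a function of finitely many $z'_s$ with $\kappa'(s)\le\kappa(u)$.

A bank is *factorable* if it is a finite product of triangular banks.

A lifting step is triangular: take $\kappa=\kappa'$, with $\theta_i=r$ on $J$ and $\theta_i=0$ elsewhere. Delays and advances of single channels are triangular, as are memoryless banks. So is every causal bank with a causal inverse, and the time reversal of such a bank.

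### 2.3 Illustrations of the Problem Setup

**Mathematical Illustration.** Write $x_t=(a_t,b_t)$ and $y_t=(p_t,q_t)$. Let $f,g:\mathbb R^2\to\mathbb R$ be real-analytic, with $f$ nondecreasing and $g$ nonincreasing in each argument. For $n\ge1$, impose

$$q_t=b_t+f(a_t,p_t),\qquad p_t=a_{t+n}+g(b_{t+n},q_t). \tag{1}$$

Eliminating $p_t$ gives

$$q_t-f\big(a_t,\;a_{t+n}+g(b_{t+n},q_t)\big)=b_t .$$

The left side has $q_t$-derivative $1-\partial_2f\,\partial_2g\ge1$. Hence $y_t$ is a globally defined analytic function of $(x_t,x_{t+n})$. In the other direction, $a_t=p_{t-n}-g(b_t,q_{t-n})$ and

$$b_t+f\big(p_{t-n}-g(b_t,q_{t-n}),\;p_t\big)=q_t .$$

The left side has $b_t$-derivative $1-\partial_1f\,\partial_1g\ge1$. Hence $x_t$ is an analytic function of $(y_{t-n},y_t)$. So (1) defines a bank $\Phi_n^{f,g}$ of radius at most $n$, with exact reconstruction of every signal.

Our main example, denoted $\Phi_n$, uses

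$$f(a,p)=h(a+p),\qquad g(b,q)=-h(b+q),\qquad h(s)=\delta\log(1+e^s), \tag{2}$$

for any fixed $\delta>0$. Both of its rules are globally Lipschitz.

**Intuitive Illustration with Points and Lines.** Regard each $x_t$ as a point of the plane. By (1), the output $y_t$ labels two curves, one through $x_t$ and one through $x_{t+n}$. Two points determine a label, and two labels determine a point, as for the vertices and edges of a polygon. In one description the edges are computed from the vertices. In the other, the vertices are computed from the edges. We show that lifting cannot pass from one to the other.

## 3 Factorization Theory

We first state the obstruction and its consequences, and then the three lemmas behind it. Proofs are in Appendix A1.

### 3.1 Non-Factorability under Two Incidence Relations

A *rectangle* is a set $\{u,u'\}\times\{v,v'\}$ with $u\ne u'$ and $v\ne v'$. A subset of $\mathbb R^k\times\mathbb R^l$ is *thin* if it is a countable union of Borel sets that contain no rectangle. The incidence relation between points and lines in the plane is an example.

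**Theorem 1 (Obstruction to Lifting).** *Let $y=\Phi x$ be a bank and let $n\ge1$. Let $U_t$ be a fixed nonempty group of components of $x_t$, and let $V$ be a nonempty group of components of $y_0$. Assume:*

- *(present incidence) $(U_0,V)$ lies almost surely in a thin set;*
- *(lagged incidence) $(U_n,V)$ lies almost surely in a thin set.*

*Then $\Phi$ is not a finite product of triangular banks and banks of radius less than $n/2$.*

For the family (1), this gives an exact criterion.

**Theorem 2 (Cross-Derivative Criterion).** *Let $f,g$ be as in Section 2.3.*

1. *If $\partial_1\partial_2f\equiv0$ or $\partial_1\partial_2g\equiv0$, then $\Phi_n^{f,g}$ is a product of three analytic lifting steps and an advance of one channel.*
2. *Otherwise, let $\Theta$ be any bank on any number of further channels, possibly none. Then $\Phi_n^{f,g}\oplus\Theta$ is not a finite product of triangular banks and banks of radius less than $n/2$.*

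In (2), both cross derivatives are nowhere zero. Taking $n=1$ and $n=2r+1$ gives the two parts of the following result.

**Corollary 1 (Incompleteness of Lifting).** *Let $m\ge2$.*

1. *There is an analytic $m$-channel bank of radius one that is not a finite cascade of lifting steps, channel delays, channel advances and memoryless banks.*
2. *For every $r$, there is an analytic $m$-channel bank outside the group generated by these factors and all banks of radius at most $r$.*

### 3.2 Supports and the Time of Last Dependence

A *frame* is a random signal $z=\Psi x$, where $\Psi$ is a bank. Nonsingularity in both directions has two consequences. Each finite block $z_A$ has a law equivalent to Lebesgue measure. Each local function of $x$ is almost surely a local function of $z$.

For local random vectors $U$ and $Z$, consider the events $\bigcup_{j\ge1}\{U=u_j(Z)\}$ with Borel functions $u_j$. They are closed under countable unions, so one of them is largest up to null sets. Denote it by $[U\prec Z]$. On this event, $Z$ determines $U$ up to countably many choices.

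**Lemma 1 (Nested Supports).** *Let $z$ be a frame and let $U,V$ be local.*

1. *Almost surely there is a least finite set $A$ of sites for which $[U\prec z_A]$ occurs. This* support $S_z(U)$ *is almost surely equal to a local function with finitely many values. It is almost surely nonempty if the law of $U$ has no atoms.*
2. *If $(U,V)$ lies almost surely in a thin set, then almost surely $S_z(U)\subseteq S_z(V)$ or $S_z(V)\subseteq S_z(U)$.*

The next lemma is the form in which we use the partial invertibility of Chen et al. (2024).

**Lemma 2 (Time of Last Dependence).** *Let $z$ be a frame, let $z'=\Psi z$, and let $U$ be local with no atoms. If $\Psi$ is triangular with clocks $\kappa,\kappa'$, then almost surely*

$$\max\kappa\big(S_z(U)\big)=\max\kappa'\big(S_{z'}(U)\big).$$

*If instead $\Psi$ has radius at most $r$ and $\kappa(t,i)=\kappa'(t,i)=t$, the two maxima differ by at most $r$.*

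A nonlinear step can behave differently at different times, depending on the data. The following known fact shows that it cannot always do so (cf. Burton et al., 1993; Alon & Feldheim, 2014).

**Lemma 3 (Repetition).** *If $\chi$ is local and has finitely many values, then $\mathbb P(\chi=\chi\circ\sigma^n)>0$.*

### 3.3 Continuous Factors

A homeomorphism need not preserve null sets, so continuous factors need a separate statement. A *continuous bank* has continuous rules $\phi,\psi$ that are exactly inverse, with no nonsingularity requirement. Triangularity is defined as before.

**Proposition 1.** *For every continuous bank $\Theta$, the map $\Phi_n\oplus\Theta$ is not a finite product of continuous banks each of which is triangular or has radius less than $n/2$.*

## 4 Approach

The obstruction uses the fact that every factor applies the same rule at every time. It can be removed by allowing periodic rules. Let $\Phi^{[L]}$ be the $mL$-channel bank obtained by treating $L$ consecutive samples as one.

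**Regrouping the Main Example.** Take $n=1$ and $L=2$ in (1). First keep the even samples fixed and replace $x_1$ by $(p_0,q_1)$, and likewise at every odd time. This is a lifting step. Indeed, $(x_0,p_0)$ determines $y_0$, and $(x_2,q_1)$ determines $y_1$, and these two outputs determine $x_1$. Next, delay the channel holding $q_1$ and replace $(a_0,b_0)$ by

$$(p_{-1},q_0)=\big(a_0+g(b_0,q_{-1}),\;b_0+f(a_0,p_0)\big).$$

This is invertible by Section 2.3. Thus two coupling layers with alternating time masks realize $\Phi_1$, up to delays and a permutation of channels. No number of coupling layers with channel masks does so.

**Regrouping a General Bank.** Let $L(\Phi)$ be the least $L$ for which $\Phi^{[L]}$ is factorable.

**Theorem 3 (Cost of Regrouping).** *Let $r\ge1$. If $\Phi$ has radius at most $r$, then $\Phi^{[6r]}$ is a product of two memoryless banks and channel delays or advances. In particular, $L(\Phi)\le6r$. Some analytic bank of radius at most $r$, on $2r$ channels, has $L(\Phi)\ge r+1$.*

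The upper bound adapts Kari's (1996) construction for finite alphabets. The lower bound follows from Theorem 1.

## 5 Conclusion

The Daubechies–Sweldens theorem fails for nonlinear filter banks, already for analytic banks with two channels and two taps. Irregular predictors, extra channels and additional building blocks with bounded windows do not restore it. Regrouping does give a factorization into triangular banks, with a worst-case period proportional to the radius.

## Impact Statement

This work is theoretical and reports no experiments. It concerns exact factorization for real-valued signals. It gives no lower bound on approximation error, and it does not decide the corresponding question for integer-valued signals.

---

# Appendix

## A1 Factorization Theory

We use the finite Ramsey theorem and two standard results (Kechris, 1995, Theorems 18.10 and 17.41).

- **Lusin–Novikov.** A Borel subset of $\mathbb R^k\times\mathbb R^l$ with countable vertical sections is covered by countably many graphs of Borel functions.
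- **Isomorphism theorem.** Any two atomless Borel probability measures on standard Borel spaces are isomorphic.

### A1.1 Proofs for Lemmas 1–3

**Proof of Lemma 1.** We first prove a claim. If $(U,V)$ lies almost surely in a thin set, $A$ and $B$ are finite, and $C=A\cap B$, then up to null sets

$$[U\prec z_A]\cap[V\prec z_B]\ \subseteq\ [U\prec z_C]\cup[V\prec z_C]. \tag{A1}$$

Up to a null set, the left side is a countable union of events on which $U=u(z_A)$, $V=v(z_B)$ and $(U,V)\in I$. Here $u,v$ are Borel functions and $I$ is a Borel set with no rectangle. Fix such $u,v,I$. It suffices to show that, almost surely on

$$E=\{(u(z_A),v(z_B))\in I\},$$

one of $u(z_A)$ and $v(z_B)$ equals one of countably many fixed Borel functions of $z_C$. This statement depends only on the null sets of the law of $z_{A\cup B}$. We may therefore take that law to be standard Gaussian.

Given $z_C=c$, the variables $u(z_A)$ and $v(z_B)$ are then independent. Call their laws $\mu_c$ and $\nu_c$, and let $\mu$ and $\nu$ be the atomless parts. These have mass at most one, so two applications of Cauchy–Schwarz give

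$$(\mu\otimes\nu)(I)^4\le\int \mathbf 1_I(\alpha,\beta)\,\mathbf 1_I(\alpha,\beta')\,\mathbf 1_I(\alpha',\beta)\,\mathbf 1_I(\alpha',\beta')\;d\mu(\alpha)\,d\mu(\alpha')\,d\nu(\beta)\,d\nu(\beta').$$

The integrand vanishes unless $\alpha=\alpha'$ or $\beta=\beta'$, and both of these sets are null. Thus, almost surely on $E$, one of the two values is an atom of its conditional law.

The set $\{(c,\alpha):\mu_c(\{\alpha\})>0\}$ is Borel by Fubini's theorem and has countable sections. The same holds for $\nu_c$. Lusin–Novikov now proves (A1).

*Part 1.* Choose a finite $W$ such that $U$ is almost surely a function of $z_W$. Consider the random family of finite sets $A$ for which $[U\prec z_A]$ occurs. Almost surely it contains $W$ and is closed under enlargement. It is also closed under intersection, by (A1) with $V=U$, because the diagonal contains no rectangle. Only countably many null sets are discarded here.

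The family therefore has a least element, contained in $W$. This element is determined by the finitely many local events $[U\prec z_A]$ with $A\subseteq W$. If it is empty, then $U$ lies in a fixed countable set. That has probability zero when $U$ has no atoms.

*Part 2.* On the event $\{S_z(U)=A,\ S_z(V)=B\}$, (A1) and minimality give $A\subseteq A\cap B$ or $B\subseteq A\cap B$. ∎

The law of $x$ is shift-invariant and banks commute with $\sigma$. The definition of the support therefore also gives, almost surely,

$$S_z(U\circ\sigma^n)=\big(S_z(U)\circ\sigma^n\big)+n. \tag{A2}$$

**Proof of Lemma 2.** Fix a nonempty finite set $A$. By triangularity, $z_A$ is almost surely a Borel function of $z'_B$, for some finite $B$ with $\max\kappa'(B)\le\max\kappa(A)$. Hence $[U\prec z_A]\subseteq[U\prec z'_B]$ up to a null set. On $\{S_z(U)=A\}$ we get $S_{z'}(U)\subseteq B$, which proves one inequality. The inverse bank gives the other.

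For a bank of radius at most $r$, use the same argument with $\max\kappa'(B)\le\max\kappa(A)+r$. ∎

**Proof of Lemma 3.** Let $\chi$ depend on the samples at a set $T$ of $k$ times. Regard it as a function of $k$ samples listed in increasing order of time. Put $\ell=|T\cup(T+n)|$.

Color each subset $\{t_1<\dots<t_k\}$ of $\{1,\dots,R\}$ by $\chi(x_{t_1},\dots,x_{t_k})$. For $R$ large, Ramsey's theorem shows that for every $x$ there is an $\ell$-element set all of whose $k$-subsets have the same color. Some fixed $\ell$-element set therefore has this property with positive probability.

The samples are independent and identically distributed, so $T\cup(T+n)$ has the property with the same probability. Its subsets $T$ and $T+n$ have colors $\chi$ and $\chi\circ\sigma^n$. ∎

### A1.2 Proof for Theorem 1

Suppose that $\Phi=\Psi_N\circ\dots\circ\Psi_1$, where each factor is triangular or has radius less than $n/2$. Define frames $z^0=x$ and $z^j=\Psi_jz^{j-1}$, so that $z^N=y$. The variables $U_0,U_n,V$ are blocks of frames and hence have no atoms.

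**Step 1: choose one input.** Apply Lemma 3 to

$$\chi=\big(S_{z^0}(U_0),\dots,S_{z^N}(U_0)\big).$$

By (A2), with positive probability

$$S_{z^j}(U_n)=S_{z^j}(U_0)+n\qquad\text{for all }j=0,\dots,N.$$

Fix an input in this event, outside the null sets on which any almost-sure statement used below fails. At this input, put

$$A_j=S_{z^j}(U_0),\qquad B_j=S_{z^j}(V).$$

These sets are finite and nonempty.

**Step 2: each frame has one of two types.** By Lemma 1 and the two incidence assumptions, $B_j$ is comparable under inclusion with both $A_j$ and $A_j+n$. The latter two sets are distinct and have the same size, so neither contains the other. Hence $B_j$ cannot lie between them. Exactly one of the following holds:

$$(+)\quad B_j\supseteq A_j\cup(A_j+n),\qquad\qquad(-)\quad B_j\subseteq A_j\cap(A_j+n).$$

**Step 3: any clock detects the type.** For a clock $\kappa$, set

$$\Delta_j(\kappa)=\max\kappa(B_j)-\max\kappa(A_j).$$

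Since $\max\kappa(A_j+n)=\max\kappa(A_j)+\varepsilon n$, we have:

| Direction | Type $(+)$ | Type $(-)$ |
|---|---|---|
| $\varepsilon=1$ | $\Delta_j\ge n$ | $\Delta_j\le0$ |
| $\varepsilon=-1$ | $\Delta_j\ge0$ | $\Delta_j\le-n$ |

**Step 4: no factor changes the type.** If $\Psi_j$ is triangular with clocks $\kappa,\kappa'$, Lemma 2 gives $\Delta_{j-1}(\kappa)=\Delta_j(\kappa')$. The two clocks have the same direction, so the types agree.

If $\Psi_j$ has radius $r<n/2$, use the clock $\kappa(t,i)=t$. Lemma 2 gives $|\Delta_j-\Delta_{j-1}|\le2r<n$, so the types agree again.

**Step 5: the endpoints have different types.** In the frame $x$, the set $A_0$ lies at time $0$. Hence $A_0\cap(A_0+n)$ is empty, and the type is $(+)$. In the frame $y$, the set $B_N$ lies at time $0$. It cannot contain both $A_N$ and $A_N+n$, so the type is $(-)$. This contradicts Step 4. ∎

### A1.3 Proof for Theorem 2

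*Part 1.* Suppose $g(b,q)=G(b)+H(q)$. First lift $a_t$ to $\tilde a_t=a_t+G(b_t)$. Equations (1) become

$$q_t-b_t-f\big(\tilde a_t-G(b_t),\;\tilde a_{t+n}+H(q_t)\big)=0,\qquad p_t=\tilde a_{t+n}+H(q_t).$$

The left side of the first equation has $q_t$-derivative at least $1$ and $b_t$-derivative at most $-1$. For fixed $\tilde a$, it therefore defines an analytic diffeomorphism $b_t\mapsto q_t$ of $\mathbb R$. This is the second lifting step. Advancing the first channel by $n$ and adding $H(q_t)$ completes the factorization.

If instead $f(a,p)=G(a)+H(p)$, first lift $b_t$ to $\tilde b_t=b_t+G(a_t)$ and advance the first channel by $n$. The equation

$$p_t=a_{t+n}+g\big(\tilde b_{t+n}-G(a_{t+n}),\;\tilde b_t+H(p_t)\big)$$

defines a lifting step $a_{t+n}\mapsto p_t$ in the same way. Finally, $q_t=\tilde b_t+H(p_t)$.

*Part 2.* Take $U_t=(a_t,b_t)$ and $V=(p_0,q_0)$. Differentiating (1) with respect to the inputs gives

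$$\frac{\partial p_0}{\partial a_n}=\frac{\partial q_0}{\partial b_0}=\frac1{1-\partial_2f\,\partial_2g}>0 .$$

Thus $(a_0,p_0)$ and $(b_n,q_0)$ are submersions of the input, and their laws are absolutely continuous. A nonzero analytic function has a null zero set. Hence, almost surely,

$$\partial_1\partial_2f(a_0,p_0)\ne0\qquad\text{and}\qquad\partial_1\partial_2g(b_n,q_0)\ne0 .$$

Cover $\{\partial_1\partial_2f\ne0\}$ by countably many open boxes $Q$ on which this derivative has a constant nonzero sign. Almost surely, $(U_0,V)$ lies in one of the sets

$$I_Q=\big\{((a,b),(p,q)):\ (a,p)\in Q,\ q-b=f(a,p)\big\}.$$

Suppose $I_Q$ contains a rectangle $\{(a,b),(a',b')\}\times\{(p,q),(p',q')\}$. Then $a\ne a'$, since $a=a'$ would force $b=b'$. Similarly $p\ne p'$. The alternating sum of the four defining equations gives

$$0=f(a,p)-f(a,p')-f(a',p)+f(a',p')=\int_a^{a'}\!\!\int_p^{p'}\partial_1\partial_2f\ \ne\ 0,$$

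a contradiction. This proves present incidence.

The same argument, applied to $p_0-a_n=g(b_n,q_0)$, proves lagged incidence. Neither property involves the channels of $\Theta$, so Theorem 1 applies to $\Phi_n^{f,g}\oplus\Theta$. ∎

### A1.4 Proof for Proposition 1

Keep $U_t$ and $V$ from A1.3. For (2), the two incidence relations contain no rectangle at all. Suppose a factorization exists, with intermediate signals $z^0,\dots,z^N$. Each is a system of coordinates for the product topology. We give topological versions of the three lemmas.

**Supports.** For continuous local $U$ and a point $\xi$, put a site $s$ in $S_z(U)$ if every neighborhood of $\xi$ contains two points that differ only in $z_s$ and have different values of $U$. Changing one coordinate at a time shows that $S_z(U)$ is the least set $A$ such that $U$ is a function of $z_A$ near $\xi$.

The proof of Lemma 2 therefore applies at every point. The supports of $U_0,U_n,V$ are nonempty, because these functions are nowhere locally constant. A support takes finitely many values and can only shrink near a given point. It is therefore locally constant on an open dense local set.

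**Nesting.** Let $U$ be $U_0$ or $U_n$, and let the supports of $U$ and $V$ be constant on a $z$-box. Suppose $s\in S_z(U)\setminus S_z(V)$ and $s'\in S_z(V)\setminus S_z(U)$.

Choose a point of the box at which resetting $z_s$ to some fixed value in the box changes $U$. By continuity, this remains true nearby. Among the nearby points, choose one at which a change of $z_{s'}$ within the box changes $V$. On the box, $U$ ignores $z_{s'}$ and $V$ ignores $z_s$. Making neither, either or both changes thus produces a rectangle in the incidence relation. This is impossible, so the supports are nested.

**Repetition.** Call an input *good* if the supports of $U_0,U_n,V$ in all the $z^j$ are locally constant there. Good inputs form an open dense local set. Define $\chi$ as in A1.2, and choose an interval of $\ell$ times that determines goodness, $\chi$ and $\chi\circ\sigma^n$.

For any $R$, we can choose samples $x_1,\dots,x_R$ all of whose increasing $\ell$-tuples are good, since this imposes finitely many open dense conditions. For large $R$, the Ramsey argument of Lemma 3 gives one such tuple with $\chi=\chi\circ\sigma^n$. Steps 2–5 of A1.2 apply at this input and give a contradiction. ∎

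### A1.5 Proof for Theorem 3

*Upper bound.* Put $L=6r$. Using intervals of times as subscripts, define

$$R_0=\big(x_{[0,2r)},\,y_{[r,3r)}\big),\qquad T_0=\big(y_{[3r,5r)},\,x_{[4r,6r)}\big),$$

and let $R_j,T_j$ be their translates by $jL$. The radius bound gives four almost-sure facts.

1. The pair $(R_0,T_0)$ and the block $x_{[0,6r)}$ determine each other.
2. The pair $(T_0,R_1)$ and the block $y_{[3r,9r)}$ determine each other.
3. $R_0$ and $T_0$ are functions of the disjoint blocks $y_{[-r,3r)}$ and $y_{[3r,7r)}$.
4. $T_0$ and $R_1$ are functions of the disjoint blocks $x_{[2r,6r)}$ and $x_{[6r,10r)}$.

Finite blocks of $x$ and of $y$ have laws equivalent to product measures. By facts 3 and 4, each of the two pairs has a law equivalent to the product of its marginals. These marginals are atomless, because $R_0$ and $T_0$ contain samples of $x$.

Choose isomorphisms $\alpha$ and $\beta$ from the laws of $R_0$ and $T_0$ to the standard Gaussian law on $\mathbb R^{3rm}$. By facts 1 and 2, the maps

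$$x_{[0,6r)}\mapsto(\alpha R_0,\beta T_0),\qquad(\alpha R_1,\beta T_0)\mapsto\big(y_{[6r,9r)},\,y_{[3r,6r)}\big)$$

are almost-everywhere bijections of $\mathbb R^{mL}$ that preserve null sets in both directions. They define memoryless banks.

Apply the first bank, advance the first half of the channels by one block, apply the second bank, and delay the first half by one block. The result is $\Phi^{[L]}$.

*Lower bound.* Take $\Phi=\Phi_1\oplus\dots\oplus\Phi_r$ and let $L\le r$. In $\Phi^{[L]}$, consider the channels holding the first sample of each block for the summand $\Phi_L$. By A1.3, they satisfy both assumptions of Theorem 1 with lag one. Hence $\Phi^{[L]}$ is not factorable. ∎

### A1.6 Extensions and Discussion of the Assumptions

**Extension to Images.** Theorems 1 and 2 hold for signals on $\mathbb Z^d$, with lag $ne_1$, clocks $\varepsilon t_1+\theta_i$, and radius measured in the maximum norm. In Lemma 3, list positions in lexicographic order, which translations preserve. The other proofs are unchanged. Lifting steps with arbitrary $d$-dimensional windows remain triangular, as do channel shifts in any direction.

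**A Rational Example.** Taking $f=ap$, $g=bq$ and $n=1$ in (1) gives

$$p_t=\frac{a_{t+1}+b_tb_{t+1}}{1-a_tb_{t+1}},\qquad q_t=\frac{b_t+a_ta_{t+1}}{1-a_tb_{t+1}},$$

with inverse

$$a_t=\frac{p_{t-1}-q_{t-1}q_t}{1-p_tq_{t-1}},\qquad b_t=\frac{q_t-p_{t-1}p_t}{1-p_tq_{t-1}}.$$

Finite blocks of either map are submersions at the zero signal, and hence almost everywhere. So these formulas define a bank. Both cross derivatives equal one, so both incidence relations are free of rectangles and Theorem 1 applies.

**Extra Channels.** The channels added in Theorem 2 carry arbitrary signals, as critical sampling requires. If they are instead initialized to zero, Bennett's (1973) construction $(x,0)\mapsto(x,\Phi x)\mapsto(0,\Phi x)$ computes $\Phi$ in two steps. This is consistent with Theorem 2, because it prescribes the cascade only on a null set of inputs.

## A2 Related Work

### A2.1 Linear and Nonlinear Lifting

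For linear banks, lifting factorization means factorization into elementary matrices. It always exists in one dimension, up to scaling and delays (Daubechies & Sweldens, 1998). Cohn (1966) found a $2\times2$ obstruction over polynomial rings in two variables. Such linear obstructions disappear with three or more channels (Suslin, 1977), whereas ours survives any number of channels.

Hampson & Pesquet (1998), Heijmans & Goutsias (2000) and Piella & Heijmans (2002) construct nonlinear and adaptive banks by lifting. Teshima et al. (2020) prove approximation theorems for coupling networks in a fixed finite dimension, without requiring shift equivariance.

### A2.2 Symbolic Dynamics and Combinatorics

Banks are continuous-alphabet versions of reversible cellular automata. The two-tap form of (1) parallels the elementary equivalences of Williams (1973), and the variables $R_j,T_j$ in A1.5 are Kari's (1996).

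The Cauchy–Schwarz estimate in Lemma 1 is the four-cycle count of Kővári et al. (1954). Point–line incidence is also a standard example of dependence that cannot be extracted as common information (Muchnik, 1998). Lemma 3 belongs to the theory of runs in sliding-window processes (Burton et al., 1993; Alon & Feldheim, 2014).

### A2.3 Temporal Causal Representation Learning

Chen et al. (2024) use recovery from temporal context, invertibility given the past and mixed derivatives to identify latent processes. They do not consider factorization. Lemma 2 transfers their partial invertibility to each factor of a cascade, and Lemma 1 replaces mixed derivatives by rectangles. The two-type invariant of A1.2 and the resulting non-factorization theorems are the new contributions of this paper.
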